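# Learning Default Concepts by Maximum Likelihood: A Sharp Exponential Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When training examples have missing attributes, a standard recommendation is to fit a distribution by maximum likelihood and read default rules off the fit. Schuurmans and Greiner call this strategy MLI, found it best in one-attribute simulations, and left its optimality open. We determine its worst-case sample size when each of $n$ boolean attributes is hidden independently with a fixed probability $p$. For every growing sample size below $2^{(1-p)n-\omega(\sqrt n)}$, we construct a distribution, depending on that size, on which with high probability *every* nearly maximizing fit reverses a one-attribute rule. The rule is almost always true, and counting learns it from a constant number of examples. The error in the attribute's estimated frequency can approach $p$, the most that maximum likelihood permits. In the same range, maximum likelihood restricted to just two default concepts can select the wrong one. Above $2^{(1-p)n+\omega(\sqrt n)}$ examples both failures disappear, for every distribution and every class that contains an optimal concept.

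## 1 Introduction

A classifier often has to act on a partial description of an object. It then relies on default rules, such as "absent other information, a patient with this symptom has the disease". The records from which these rules are learned are usually partial too. A simple way to learn the rule above is to count among the records that mention the symptom. This seems wasteful, as the other records may carry indirect evidence about it.

Schuurmans and Greiner [SG94] studied this problem for attributes that are hidden independently of the data. For complete training examples, they gave an optimality theorem for maximum likelihood that applies to each rule separately. For incomplete examples they advocated the analogous strategy, MLI [LR87], which fits one distribution to all the records. They expected it to be more efficient than counting, supported this by simulations on one attribute, and noted that a corresponding theorem was missing.

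We show that MLI can be exponentially less efficient than counting, and we find the exact exponent. Suppose each of $n$ attributes is hidden with a fixed probability $p$, and consider three tasks: learning one rule about one attribute, choosing between two given classifiers, and learning a nearly optimal classifier with no prior knowledge. At fixed accuracy and confidence, the first two can be solved with a constant number of examples. In the worst case, MLI needs

$$2^{(1-p)n\pm O(\sqrt n)}$$

examples for each of the three.

Sections 2 and 3 define default concepts and the training model. Section 4 states the two lower bounds and the matching upper bound. The appendices contain the proofs.

We close the introduction by relating these results to earlier work. Maximum likelihood can be inconsistent in the presence of many incidental parameters [NS48]. The closest examples to ours concern bivariate censoring [TLC86] and censored times with continuous marks [MW08]. These rely on continuous variables, and [MW08] restores consistency by discretizing; see also [ZHKN26] for consistent sieve estimators. Our domain is already finite, so MLI is consistent for fixed $n$, and the issue is how long consistency takes. Robins and Ritov [RR97] exhibit a high-dimensional failure of likelihood methods when missingness depends on covariates. In our model it depends on nothing.

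Work on lossy population recovery uses the same hiding process. It includes likelihood-based algorithms [BIMP13] and polynomial sample bounds for other estimators [MS13, PSW17]. Kou, Wang and Meka [KWM27] prove exponential lower bounds for all learners of halfspaces from erased examples, whereas our lower bounds concern tasks that are easy for other learners. We know of no earlier determination of the threshold for MLI.

## 2 Default Concepts

We use the framework of [SG94]. A *labelled object* is a pair $y=\langle x,c\rangle$ with $x\in\{0,1\}^n$ and $c\in\{0,1\}$. A *description* $x^*\in\{0,1,*\}^n$ is matched by the objects that agree with its non-$*$ entries. An *example* $\langle x^*,c\rangle$ is identified with the set $C$ of labelled objects that match $x^*$ and have label $c$. Thus any *domain distribution* $P$ on labelled objects assigns it a probability $P(C)$.

A *default concept definition* (dcd) is a map $d:\{0,1,*\}^n\to\{0,1\}$, viewed as a collection of rules $x^*\to d(x^*)$. We say that $P$ *satisfies* $d$ if, for every description $x^*$,

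$$P(\langle x^*,d(x^*)\rangle)\ \ge\ P(\langle x^*,1-d(x^*)\rangle).$$

## 3 Model: Random Training Examples

Fix $p\in(0,1)$ and put $q=1-p$. An example is generated by drawing a labelled object from $P$ and *blocking* each attribute, that is, replacing it by $*$, independently with probability $p$. The label is never blocked. Write $P^*$ for the resulting distribution of examples. Training and test examples both come from $P^*$. The most accurate dcds are exactly those that $P$ satisfies.

Given independent training examples $C_1,\dots,C_m$, the log-likelihood of a domain distribution $Q$ is

$$\ell(Q)=\frac1m\sum_{i=1}^m\ln Q(C_i).$$

We compare three strategies. The first two are from [SG94]. The third combines MLI with that paper's form of prior knowledge, a class $\mathcal D$ known to contain an optimal dcd.

**LEM** For description $x^*$, predict the majority label among the training examples that display all the values specified in $x^*$. Break ties with a fair coin.

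**MLI** Choose $\hat P$ to maximize $\ell$, and output a dcd that $\hat P$ satisfies.

**MLI($\mathcal D$)** Choose $\hat P$ to maximize $\ell$ among distributions that satisfy some member of $\mathcal D$, and output such a member.

An *$\eta$-maximizer* is a distribution whose log-likelihood is within $\eta$ of the relevant maximum. Our main theorems apply to all $o(1)$-maximizers. They therefore do not depend on tie-breaking, and they cover iterative methods such as EM when run to that precision.

**Definition 1** *A sample size $m=m(n)$ is* subcritical *if $m\to\infty$ and $(qn-\log_2m)/\sqrt n\to+\infty$. It is* supercritical *if $(\log_2m-qn)/\sqrt n\to+\infty$.*

For instance, $m=n$ and $m=\lfloor2^{0.99qn}\rfloor$ are both subcritical. Limits are taken as $n\to\infty$, and "with high probability" means with probability $1-o(1)$.

## 4 Learning by Maximum Likelihood

### 4.1 Estimating a Single Classification

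Our first construction is a domain in which the label equals $x_1$, apart from a fraction $\pi$ of exceptions.

**Theorem 1** *Fix $p,\alpha,\pi\in(0,1)$. Let $m$ be subcritical and $\eta=o(1)$. There are domain distributions $P=P_n$, depending on $m$, with*

$$P(c=1)=\alpha,\qquad P(x_1\ne c\mid c)=\pi\quad\text{for both labels }c,$$

*such that, with high probability, every $\eta$-maximizer $\hat P$ over all domain distributions has, for both labels,*

$$\hat P(c)=P(c)+o(1),\qquad \hat P(x_1\ne c\mid c)\ \ge\ p+\frac{q^2\pi}{1-p\pi}-o(1).$$

However rare the exceptions are, MLI concludes that they make up more than a fraction $p$ of each class. If $p\ge1/2$, $\alpha=1/2$ and $\pi<1/2$, it reverses both rules about $x_1$ alone. At any blocking rate, it can reverse one of them with near certainty.

**Corollary 1** *Fix $p\in(0,1)$ and $\epsilon\in(0,1/2)$. For every subcritical $m$ there are domain distributions with $P(c=1\mid x_1=1)\ge1-\epsilon$ on which, with high probability, every $o(1)$-maximizer has $\hat P(c=1\mid x_1=1)\le\epsilon$. On the same distributions, LEM learns the correct rule $\langle1,*,\dots,*\rangle\to1$ from any number $m'$ of examples, except with probability $e^{-\Omega(m')}$. The implied constant depends only on $p$ and $\epsilon$.*

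LEM takes a majority of independent labels drawn from the correct conditional distribution. It is therefore never more likely to get a rule wrong than right, on any domain. So MLI is not the best learner of individual rules even among learners with this safeguard.

The size of the error in Theorem 1 cannot be improved.

**Proposition 1** *If $m\to\infty$ and $P(c)$ is bounded away from zero, then with high probability every exact maximizer over all domain distributions has*

$$|\hat P(x_1=1\mid c)-P(x_1=1\mid c)|\le p+o(1).$$

This is the familiar worst-case allowance for missing values [Man89], reached when every hidden value is filled in incorrectly. Theorem 1 gives an error of at least $p-\pi-o(1)$ for arbitrarily small $\pi$.

The idea of the construction is as follows. The remaining attributes are nearly fair coins, slightly more predictable for exceptions than for ordinary objects. Descriptions of ordinary objects are too diverse to be learned from the sample. The fit explains them through chance overlaps, with each object accounting for a certain number $\kappa$ of them. Descriptions of exceptions are well sampled, but many distributions explain them equally well. One of these uses objects that *also* account for $\kappa$ ordinary examples each. Such objects carry the exceptional value of $x_1$, so they can absorb only those ordinary examples in which $x_1$ is hidden. The likelihood rewards this double use, and the fit reassigns those examples.

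### 4.2 Scaling Up with Prior Knowledge

Theorem 1 concerns one rule. We now turn to overall test accuracy, and give the learner very strong prior knowledge. Let $d^+$ always predict 1. Let $d^-$ predict 0 when the description displays $x_1=1$, and predict 1 otherwise.

**Theorem 2** *Fix $p\in(0,1)$ and $\pi\in(0,1/4)$, and let $m$ be subcritical. There are domain distributions $P=P_n$, depending on $m$, that satisfy $d^-$ and under which $d^-$ is more accurate than $d^+$ by $q(1/2-2\pi)$. Nevertheless, with high probability,*

$$\max_{Q\text{ satisfies }d^+}\ell(Q)\ \ge\ \max_{Q\text{ satisfies }d^-}\ell(Q)+q\pi\ln2-o(1).$$

*Hence* MLI($\{d^+,d^-\}$) *outputs $d^+$ with high probability, even if it uses an $o(1)$-maximizer.*

Comparing the two training errors solves this problem with a number of examples independent of $n$. Thus the feasible learnability of classes of small VC dimension [SG94, Lemma 5] is not achieved by maximizing likelihood within the class.

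### 4.3 Learning above the Threshold

Both lower bounds have the best possible exponent. Let $\mathrm{TV}$ denote total variation distance.

**Theorem 3** *Let $\mathcal D$ be any class of dcds, and let $P$ satisfy a member of $\mathcal D$. Suppose $\tau>0$ and $\lambda\in(0,1/2]$ are such that $\Pr_{C\sim P^*}[P(C)<\tau]\le\lambda$. Then any $\eta$-maximizer $\hat P$ chosen by* MLI($\mathcal D$) *obeys*

$$\mathbb E\,\mathrm{TV}(\hat P^*,P^*)^2\ \le\ A\left(\eta+\lambda\ln\frac1\lambda+\sqrt{\frac n{\tau m}}\right),$$

*where $A$ is an absolute constant.*

**Corollary 2** *If $m$ is supercritical and $\eta=o(1)$, then* MLI($\mathcal D$) *outputs a dcd whose accuracy is within $o(1)$ of optimal, with high probability. It also estimates $P(\langle x^*,c\rangle)$ to within $o(1)$ for all descriptions that display a bounded number of attributes. Both statements hold uniformly over $\mathcal D$ and over $P$ satisfying a member of $\mathcal D$.*

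Taking $\mathcal D$ to be all dcds gives the result for MLI. For this unrestricted class, no learner has a better exponent.

**Proposition 2** *If $m$ is subcritical, then every learner, even one given complete training examples, has expected accuracy at least $1/2-o(1)$ below optimal on some domain distribution.*

So MLI has the optimal exponent for learning an arbitrary default concept. In the worst case it needs that same exponent to learn a single rule, or to choose between two concepts.

## 5 Conclusions

Several questions remain. Our hard distributions depend on the sample size, and we do not know whether one distribution can sustain a constant error throughout the subcritical range. The results are asymptotic and do not conflict with the one-attribute experiments of [SG94]. They also leave open how MLI behaves within smaller parametric families of distributions. Finally, it would be useful to have a learner that exploits indirect evidence, as MLI does, while keeping the guarantees of counting.

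**Contributions:** We showed that, under independent blocking at a fixed rate $p$, maximum likelihood can be exponentially less efficient than counting. Its worst-case error in a class-conditional attribute frequency tends to $p$ below $2^{(1-p)n}$ examples and to zero above, with a transition window of width $O(\sqrt n)$ in the exponent. The same threshold governs maximum likelihood within a class of two default concepts.

## Appendix A: Four Lemmas

"Almost all" means all but $o(m)$. We often use the following consequence of Markov's inequality: if each example has a property with probability $1-o(1)$, uniformly, then with high probability almost all of them have it.

### A.1 The optimality condition

The exact case of the first lemma is the usual gradient condition for mixture likelihoods [Lin83].

**Lemma 1** *An exact maximizer $P_0$ over all distributions satisfies $\sum_iQ(C_i)/P_0(C_i)\le m$ for every distribution $Q$. If $\hat P$ is an $\eta$-maximizer with $\eta=o(1)$, then after discarding $o(m)$ examples,*

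$$\sum_i\frac{Q(C_i)}{\hat P(C_i)}\le(1+o(1))m\qquad\text{for every distribution }Q.$$

*Proof.* For the first claim, differentiate $\ell((1-s)P_0+sQ)$ at $s=0$.

Put $u_i=\hat P(C_i)/P_0(C_i)$. Then $\sum u_i\le m$ and $\sum\ln u_i\ge-\eta m$, so $\sum(u_i-1-\ln u_i)\le\eta m$. Each summand is nonnegative, and is at least $(1-u_i)^2/2$ when $u_i\le1$. Hence at most $2\eta^{1/3}m$ indices have $u_i<1-\eta^{1/3}$. Discard these and apply the first claim. ∎

### A.2 Two nearly uniform distributions

Let $m$ be subcritical. Put $L=\log_2m$ and

$$N=\min\{\,n-1,\ \lceil(L+L^{2/3})/q\rceil\,\}.$$

Then $N\to\infty$, and $qN-L$ is both $\omega(\sqrt N)$ and $o(N)$. Write $z\in\{\pm1\}^N$ for the attributes $x_2,\dots,x_{N+1}$, recoded as signs. Any further attributes are identically zero in every distribution that we construct.

Let $B_a$ be the distribution on $\{\pm1\}$ with mean $a$, and let $h(a)$ be its entropy in nats. Near zero, $h(a)=\ln2-a^2/2+O(a^4)$ and $h'(a)=-a+O(a^3)$. Define $a>0$ by $qNh(a)=\ln m$, and set

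$$\Delta=N^{-1/4},\qquad t=qNa\Delta,\qquad \kappa=\frac{pN\ln2}{t}.$$

The bounds on $qN-L$ give $\Delta=o(a)$ and $a=o(1)$. Consequently

$$\sqrt N=o(t),\qquad t=o(N^{3/4}),\qquad \kappa\to\infty,\qquad\kappa=o(\sqrt N),$$

and

$$qNh(a\mp\Delta)=\ln m\pm(1+o(1))t.\tag{1}$$

Define the product distributions $U=B_{a-\Delta}^N$ and $R=B_{a+\Delta}^N$. A *$U$-cube* is the set $Z\subseteq\{\pm1\}^N$ of vectors matching a blocked draw from $U$. Define *$R$-cubes* in the same way.

We need a joint distribution $\Gamma$ of a $U$-cube $Z$ and a point $z\in Z$. Draw $Z$, and fill its hidden coordinates independently from $B_{a'}$, where $a'=a+\Delta+2q\Delta/p$. Since $q(a-\Delta)+pa'=a+\Delta$, **the point $z$ has distribution exactly $R$.** Put

$$\rho(Z,z)=\frac{\Gamma(z\mid Z)}{R(z)}.$$

Under $\Gamma$, the variable $\ln\rho$ is a sum of $N$ independent bounded terms. With KL denoting relative entropy, its mean is

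$$qNh(a-\Delta)+qN\,\mathrm{KL}(B_{a-\Delta}\|B_{a+\Delta})+pN\,\mathrm{KL}(B_{a'}\|B_{a+\Delta}).$$

The last two terms are $O(N\Delta^2)=O(\sqrt N)$, so the mean is $\ln m+(1+o(1))t$.

The variables $\dim Z$, $\ln U(Z)$ and $\ln R(Z)$ are also sums of $N$ independent bounded terms. By (1) and Chebyshev's inequality, there is a deterministic $\xi=o(t)$ for which each of the following holds with probability $1-o(1)$:

- A $U$-cube has $U(Z)\le e^{-t+\xi}/m$ and $|\dim Z-pN|\le\xi$.
- An $R$-cube has $R(Z)\ge e^{t-\xi}/m$ and $|\dim Z-pN|\le\xi$.
- Under $\Gamma$, we have $\rho\le\Lambda$, where $\Lambda=me^{t+\xi}$.

Call a cube *regular* if it meets the conditions listed for its kind. Below, $\gamma>0$ is any fixed constant.

### A.3 How much one object can explain

**Lemma 2** *Let $Z_1,\dots,Z_r$ be independent $R$-cubes, with $r\ge\gamma m$. With high probability, every $z$ satisfies*

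$$\sum_{i:\ Z_i\text{ regular}}\frac{\mathbf 1[z\in Z_i]}{R(Z_i)}\le(1+1/N)\,r.$$

*Proof.* For each set of hidden coordinates, exactly one cube $Z$ contains $z$, and it is drawn with conditional probability $R(Z)$. So each term, taken as zero for an irregular cube, has mean at most 1. It is also at most $me^{-t+\xi}$. The Chernoff bound gives failure probability at most $\exp(-\gamma e^{t-\xi}/(3N^2))=o(2^{-N})$. Take a union bound over $z$. ∎

**Lemma 3** *Let $Z_1,\dots,Z_r$ be independent $U$-cubes, with $r\le m$. With high probability, one can discard $o(m)$ of them so that no point lies in more than $(1+o(1))\kappa$ of the rest.*

*Proof.* As in Lemma 2, the probability that a given cube is regular and contains a given point is at most $e^{-t+\xi}/m$.

Fix $\zeta>0$ and put $k=\lceil(1+\zeta)\kappa\rceil$. Condition on a regular $Z_i$. The probability that one of its points lies in $k$ other regular cubes is at most

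$$2^{pN+\xi}\binom mk\left(\frac{e^{-t+\xi}}m\right)^k\le2^{-(\zeta-o(1))pN}=o(1).$$

Discard the cubes for which this happens, and the irregular cubes. Every point lies in at most $k$ of the rest. Finally, let $\zeta$ tend to zero sufficiently slowly. ∎

### A.4 Explaining two samples at once

The main lemma says that the bound of Lemma 3 can be attained by a distribution that also imitates $R$. Its proof is a weighted form of the second-moment argument for cliques in random graphs [BE76].

**Lemma 4** *Let $Z_1,\dots,Z_r$ be independent $U$-cubes, with $\gamma m\le r\le m$. There is a distribution $Q$ on $\{\pm1\}^N$, determined by these cubes, such that:*

*(a) with high probability, $Q(Z_i)\ge(1-o(1))\kappa/r$ for almost all $i$;*

*(b) for an independent $R$-cube $Z$, with high probability $Q(Z)\ge(1-o(1))R(Z)$.*

*Proof.* Fix $\zeta\in(0,1)$ and put $k=\lfloor(1-\zeta)\kappa\rfloor$.

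**Construction.** Let $\theta(z)=\Gamma(\rho\le\Lambda\mid z)$ and $Y=\{z:\theta(z)\ge1/2\}$. Markov's inequality gives $R(Y)=1-o(1)$. Define

$$f(Z,z)=\frac{\rho(Z,z)\,\mathbf 1[\rho(Z,z)\le\Lambda]}{\theta(z)}\qquad(z\in Y),$$

and $f(Z,z)=0$ for $z\notin Y$. Then $f\le2\Lambda$, and $f$ vanishes unless $z\in Z$. Weighting the law of a $U$-cube by $\rho(\cdot,z)$ gives $\Gamma(\cdot\mid z)$, so $\mathbb E_Zf(Z,z)=1$ for $z\in Y$. Set

$$F(z)=\binom rk^{-1}\sum_{\substack{I\subseteq\{1,\dots,r\}\\|I|=k}}\ \prod_{i\in I}f(Z_i,z),\qquad Q_0(z)=R(z)F(z).$$

**Claim.** Let $\nu$ be a fixed measure on $Y$, with total mass at most 1 and $\max_z\nu(z)\le2^{-(1-\zeta/2)pN}$. Then $\sum_z\nu(z)F(z)$ has mean $\nu(Y)$ and variance $o(1)$, uniformly in $\nu$. The same holds with $(r-1,k-1)$ in place of $(r,k)$.

The mean is immediate. For the variance, take $z,z'\in Y$ and put $K=\mathbb E_Z[f(Z,z)f(Z,z')]$. Under $\Gamma(\cdot\mid z)$, the coordinates are hidden independently, with probabilities

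$$p\,B_{a'}(z_j)/B_{a+\Delta}(z_j)=p+o(1).$$

For large $N$ these are at most $\bar p=(1+p)/2<1$. The event $z'\in Z$ requires hiding every coordinate where $z$ and $z'$ differ. Hence

$$K\le4\Lambda\,\Gamma(z'\in Z\mid z)\le4\Lambda\,\bar p^{\,\mathrm{dist}(z,z')},$$

where dist is Hamming distance.

Let $I,I'$ be independent uniform $k$-subsets of $\{1,\dots,r\}$. A given $j$-subset lies in $I'$ with probability at most $(k/r)^j$. Therefore

$$\mathbb E[F(z)F(z')]=\mathbb E\,K^{|I\cap I'|}\le\mathbb E\sum_{J\subseteq I\cap I'}K^{|J|}\le\left(1+\frac{kK}r\right)^k\le\left(1+e^{t'}\bar p^{\,\mathrm{dist}(z,z')}\right)^k,$$

where $t'=\ln(4k\Lambda/r)=(1+o(1))t$.

If $\mathrm{dist}(z,z')\ge N^{3/4}$, this bound is $1+o(1)$, because $t=o(N^{3/4})$ and $k\le N$. For closer pairs it is at most $2^{(1-\zeta+o(1))pN}$. Each $z$ has only $2^{o(N)}$ points that close, so the closer pairs contribute at most

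$$2^{o(N)}\cdot2^{-(1-\zeta/2)pN}\cdot2^{(1-\zeta+o(1))pN}=o(1)$$

to the second moment. The second moment is thus at most $\nu(Y)^2+o(1)$. The same estimates apply to $(r-1,k-1)$, which proves the claim.

We apply the claim three times. In each case $\nu$ is dominated by a product distribution with at least $pN-\xi$ free coordinates, each of mean $o(1)$. So the condition on $\max\nu$ holds for large $N$.

**Total mass.** Take $\nu=R\,\mathbf 1_Y$. With high probability, $Q_0$ has total mass $1+o(1)$. Let $Q$ be its normalization, defined arbitrarily if the mass is zero.

**Part (b).** Condition on a regular $R$-cube $Z$ and take $\nu=R(\cdot\mid Z)\mathbf 1_Y$. Then $Q_0(Z)=R(Z)\sum_z\nu(z)F(z)$. Since $\mathbb E_ZR(Y\mid Z)=R(Y)=1-o(1)$, the mass of $\nu$ is $1-o(1)$ with high probability. The claim gives (b).

**Part (a).** Let $F_{-i}$ be defined like $F$, using $(k-1)$-subsets of the cubes other than $Z_i$. Keeping only the terms with $i\in I$ gives

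$$Q_0(Z_i)\ \ge\ \frac kr\sum_zR(z)f(Z_i,z)F_{-i}(z)\ \ge\ \frac kr\sum_z\nu_i(z)F_{-i}(z),$$

where

$$\nu_i(z)=\Gamma(z\mid Z_i)\,\mathbf 1[z\in Y,\ \rho(Z_i,z)\le\Lambda].$$

The mass of $\nu_i$ is at most 1 and has expectation $1-o(1)$. Also, $F_{-i}$ is independent of $Z_i$. Conditioning on a regular $Z_i$ and applying the claim shows that $Q(Z_i)\ge(1-o(1))k/r$ with probability $1-o(1)$. Markov's inequality gives this for almost all $i$. Letting $\zeta$ tend to zero sufficiently slowly completes the proof. ∎

## Appendix B: Proofs for Section 4.1

**Proof of Theorem 1.** Draw $c=1$ with probability $\alpha$, and $c=0$ otherwise. With probability $1-\pi$, set $x_1=c$ and draw $z\sim U$. With probability $\pi$, set $x_1=1-c$ and draw $z\sim R$.

Labels are always observed. So $\ell$ is the sum of a term for the label distribution and a term for each of the two conditional distributions. These can be maximized separately, and an $\eta$-maximizer is within $\eta$ of the maximum in each. The label term gives $\hat P(c)=P(c)+o(1)$ with high probability.

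Now fix $c$ and consider only the examples with that label. With high probability there are $\Theta(m)$ of them. From here on, $\hat P$ denotes the conditional distribution, which is an $o(1)$-maximizer for these examples.

Split the examples into groups $V_R,H_R,V_U,H_U$. The letter says whether $x_1$ is visible or hidden, and the subscript says which distribution generated $z$. With high probability, the groups' respective shares are

$$q\pi,\qquad p\pi,\qquad q(1-\pi),\qquad p(1-\pi),$$

up to $o(1)$. Conditional on the grouping, the cubes $Z_i$ describing $z$ are independent cubes of the appropriate kinds.

Apply Lemma 2 to $V_R$ and to $H_R$, and Lemma 3 to $V_U\cup H_U$. Apply Lemma 4 to $H_U$ and to $V_U$, obtaining distributions $Q_H$ and $Q_V$. Discard the irregular cubes and all examples excepted by Lemmas 1, 3 and 4, including the $R$-cubes for which Lemma 4(b) fails. With high probability this removes $o(m)$ examples, uniformly over $\hat P$. All sums below run over the remaining examples.

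Define

$$M=\hat P(x_1\ne c),\qquad S_H=\frac1\kappa\sum_{i\in H_U}\hat P(C_i),\qquad S_V=\frac1\kappa\sum_{i\in V_U}\hat P(C_i).$$

Averaging the pointwise bounds of Lemmas 2 and 3 over $\hat P$ gives

$$\sum_{i\in V_R}\frac{\hat P(C_i)}{R(Z_i)}\le(1+o(1))|V_R|M,\qquad\sum_{i\in H_R}\frac{\hat P(C_i)}{R(Z_i)}\le(1+o(1))|H_R|,\tag{2}$$

$$S_H+S_V\le1+o(1).\tag{3}$$

The factor $M$ appears in (2) because every example in $V_R$ displays $x_1=1-c$.

Use Lemma 1 with the distribution that sets $x_1=1-c$ and draws $z\sim Q_H$. This distribution gives each example in $V_R\cup H_R$ probability at least $(1-o(1))R(Z_i)$. It gives each example in $H_U$ probability at least $(1-o(1))\kappa/|H_U|$. In each of these three groups $G$, apply the inequality $\sum_{i\in G}1/u_i\ge|G|^2/\sum_{i\in G}u_i$. Using (2) and dividing by the number of examples, we obtain

$$\frac{q\pi}M+p\pi+\frac{p(1-\pi)}{S_H}\le1+o(1).\tag{4}$$

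Next use Lemma 1 with the distribution that sets $x_1=c$ and draws $z\sim Q_V$. The same calculation on the groups $H_R$ and $V_U$ gives

$$p\pi+\frac{q(1-\pi)}{S_V}\le1+o(1).\tag{5}$$

Put $b=q\pi+p(1-\pi)$, so that $1-p\pi=b+q(1-\pi)$. By (5) and (3),

$$S_H\le1-\frac{q(1-\pi)}{1-p\pi}+o(1)=\frac b{1-p\pi}+o(1).$$

Substituting into (4),

$$\frac{q\pi}M\le(1-p\pi)\left(1-\frac{p(1-\pi)}b\right)+o(1)=\frac{(1-p\pi)\,q\pi}b+o(1).$$

Therefore

$$M\ge\frac b{1-p\pi}-o(1)=p+\frac{q^2\pi}{1-p\pi}-o(1).\qquad∎$$

**Proof of Corollary 1.** Take $\alpha=\epsilon p/2$ and $\pi=\epsilon\alpha/2$ in Theorem 1. Then

$$P(c=0\mid x_1=1)\le\frac\pi{\alpha(1-\pi)}\le\epsilon,\qquad\hat P(c=1\mid x_1=1)\le\frac\alpha{(1-\alpha)p}+o(1)<\epsilon.$$

An example displays $x_1=1$ with label 1 with probability $q\alpha(1-\pi)$. It displays $x_1=1$ with label 0 with the strictly smaller probability $q(1-\alpha)\pi$. Hoeffding's inequality gives the claim about LEM. ∎

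**Proof of Proposition 1.** Let $E$ be a set of labelled objects that contains some $C_i$. Lemma 1 with $Q=\hat P(\cdot\mid E)$ gives

$$\hat P(E)\ge\frac{\#\{i:C_i\subseteq E\}}m.$$

This also holds trivially if $E$ contains no $C_i$. Applied to the two labels, it shows that $\hat P(c)$ is the empirical frequency of $c$. Applied to the event that the label is $c$ and $x_1=b$, it shows that with high probability

$$\hat P(x_1=b\mid c)\ge q\,P(x_1=b\mid c)-o(1)\qquad(b=0,1).$$

These two inequalities give the claim. ∎

## Appendix C: Proof for Section 4.2

For a domain distribution $Q$, let $\widetilde Q$ be obtained by replacing its label with an independent fair coin. Then $\widetilde Q$ has a tie on every description, and $\widetilde Q(C)\ge Q(C)/2$ for every example $C$.

**Proof of Theorem 2.** Let $(x_1,c)$ equal $(0,1)$, $(1,0)$ and $(1,1)$ with probabilities $1/2$, $1/2-\pi$ and $\pi$. Draw $z\sim U$ independently. This distribution satisfies $d^-$. The two dcds differ exactly when $x_1=1$ is displayed, so their accuracies differ by $q(1/2-2\pi)$.

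Group the examples by their label and their displayed entry for $x_1$. With high probability there are five groups, each of size $\Theta(m)$. Let $G_0$ be the group with label 1 that displays $x_1=1$. Its size is $(q\pi+o(1))m$.

Let $P^-$ maximize $\ell$ among distributions satisfying $d^-$, and let $\mu$ be its marginal on $z$. Every example has $P^-(C_i)\le\mu(Z_i)$. In two cases this improves to

$$P^-(C_i)\le\mu(Z_i)/2.$$

The first is an example with label 0, since $d^-$ predicts 1 on the description that specifies only $Z_i$. The second is an example in $G_0$, since $d^-$ predicts 0 on its description.

For each group $G$, draw $z$ from the distribution given by Lemma 4, and choose a value of $x_1$ that matches the group. Attach label 1 if the group has label 1, and a fair random label otherwise. Mix these five distributions with weights $|G|/m$ to obtain $Q$.

Under $Q$, every object has at least as much mass with label 1 as with label 0. So $Q$ satisfies $d^+$. By Lemma 4(a), almost all examples have

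$$Q(C_i)\ge(1-o(1))\frac\kappa m\times\begin{cases}1&\text{if the label is }1,\\ 1/2&\text{if the label is }0.\end{cases}$$

Discard the other examples and those excepted by Lemma 3. For fixed $\delta\in(0,1)$, put $P^+=(1-\delta)Q+\delta\widetilde{P^-}$, which also satisfies $d^+$.

Each discarded example has $P^+(C_i)/P^-(C_i)\ge\delta/2$. Each remaining example has

$$\frac{P^+(C_i)}{P^-(C_i)}\ge(1-\delta)(1-o(1))\,2^{\mathbf 1[i\in G_0]}\,\frac\kappa{m\,\mu(Z_i)}.$$

Over the $m-o(m)$ remaining examples, Lemma 3 gives $\sum_i\mu(Z_i)\le(1+o(1))\kappa$. Jensen's inequality then gives $\sum_i\ln(m\,\mu(Z_i)/\kappa)\le o(m)$. Hence

$$\ell(P^+)-\ell(P^-)\ge q\pi\ln2+\ln(1-\delta)-o(1).$$

Let $\delta$ tend to zero sufficiently slowly. ∎

## Appendix D: Proofs for Section 4.3

We adapt the usual basic inequality for maximum likelihood [vdG00]. We also use three standard facts [BLM13], in which the $\sigma_i$ are independent fair signs.

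- *Symmetrization.* For a class of bounded functions $g$,
$$\mathbb E\sup_g\Big[\frac1m\sum_ig(C_i)-\mathbb Eg\Big]\le2\,\mathbb E\sup_g\frac1m\sum_i\sigma_ig(C_i).$$
- *Contraction.* If each $\phi_i$ is $\beta$-Lipschitz and $T\subseteq\mathbb R^m$ is bounded, then
$$\mathbb E\sup_{u\in T}\sum_i\sigma_i\phi_i(u_i)\le\beta\,\mathbb E\sup_{u\in T}\sum_i\sigma_iu_i.$$
- *Bernstein's maximal inequality.* Consider $J\ge2$ averages, each of $m$ independent centered variables with variance at most $v$ and absolute value at most $b$. Their expected maximum is $O(\sqrt{v\ln J/m}+b\ln J/m)$.

**Proof of Theorem 3.** We may assume $n\le\tau m$, as the bound is otherwise trivial. The distribution $P'=(1-\lambda)P+\lambda\widetilde{\hat P}$ satisfies every dcd that $P$ does. Therefore $\ell(\hat P)\ge\ell(P')-\eta$.

For $u\ge0$, define

$$v(u)=\frac u{1-\lambda+\lambda u/2},\qquad\psi(u)=\ln\frac{1+v(u)}2,$$

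and write $\psi_Q(C)=\psi(Q(C)/P(C))$. We have $\hat P(C)/P'(C)\le v(\hat P(C)/P(C))$ and $\psi\ge\frac12\ln v$. It follows that

$$\frac1m\sum_i\psi_{\hat P}(C_i)\ge-\frac\eta2.\tag{6}$$

The function $\psi$ is 2-Lipschitz, takes values in $[-\ln2,\ \ln(1/2+1/\lambda)]$, and satisfies $\psi(u)\le\ln\frac{1+u}2+2\lambda$. For every fixed $Q$, Pinsker's inequality gives

$$\mathbb E_{C\sim P^*}\psi_Q(C)\le2\lambda-\mathrm{KL}\Big(P^*\,\Big\|\,\frac{P^*+Q^*}2\Big)\le2\lambda-\frac12\mathrm{TV}(P^*,Q^*)^2.\tag{7}$$

Combining (6) and (7),

$$\mathrm{TV}(P^*,\hat P^*)^2\le\eta+4\lambda+2W,\qquad W=\sup_Q\Big[\frac1m\sum_i\psi_Q(C_i)-\mathbb E\psi_Q\Big].$$

Split $\psi_Q$ according to whether $P(C)<\tau$. By the bounds on $\psi$, the part with $P(C)<\tau$ contributes at most $\lambda\ln(3/\lambda)$ to $\mathbb EW$.

For the other part, apply symmetrization and contraction. The resulting expression is linear in $Q$, so its supremum is attained at a point mass. The contribution is therefore at most

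$$4\,\mathbb E\max_y\frac1m\sum_i\sigma_ig_y(C_i),\qquad g_y(C)=\frac{\mathbf 1[y\in C,\ P(C)\ge\tau]}{P(C)}.$$

For each set of hidden attributes, exactly one example contains $y$, so $\mathbb Eg_y\le1$. Since $0\le g_y\le1/\tau$, also $\mathbb Eg_y^2\le1/\tau$. There are $2^{n+1}$ choices of $y$. Bernstein's maximal inequality bounds this contribution by $O(\sqrt{n/(\tau m)})$, which proves the theorem. ∎

**Proof of Corollary 2.** Write $\log_2m=qn+3w\sqrt n$, where $w\to\infty$, and take $\tau=2^{-qn-2w\sqrt n}$.

With probability $1-o(1)$, at most $qn+w\sqrt n$ attributes are displayed. For each such set of attributes there are at most $2^{qn+w\sqrt n+1}$ examples. Those with $P(C)<\tau$ thus have total conditional probability at most $2^{1-w\sqrt n}$. So we may take $\lambda=o(1)$. Also $n/(\tau m)=o(1)$. By Theorem 3 and Markov's inequality, $\mathrm{TV}(\hat P^*,P^*)=o(1)$ with high probability.

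The output dcd is optimal for $\hat P^*$, so its accuracy under $P^*$ is within $2\,\mathrm{TV}(\hat P^*,P^*)$ of optimal. Finally, suppose $x^*$ specifies $j$ values. An example displays these values and has label $c$ with probability $q^jP(\langle x^*,c\rangle)$. The error in estimating $P(\langle x^*,c\rangle)$ is therefore at most $q^{-j}\,\mathrm{TV}(\hat P^*,P^*)$. ∎

**Proof of Proposition 2.** Write $\log_2m=qn-3w\sqrt n$, where $w\to\infty$. Choose $J=\lceil m2^{w\sqrt n}\rceil$ independent uniform objects with independent fair labels, and let $P$ pick a uniform entry of this list.

With high probability a test example displays at least $qn-w\sqrt n$ attributes. It then matches another entry with probability at most $J2^{-qn+w\sqrt n}=o(1)$. So the optimal accuracy, averaged over the list, is $1-o(1)$.

The test entry occurs in the training sample with probability at most $m/J=o(1)$. Otherwise its label is independent of everything the learner sees. The learner's average accuracy is thus at most $1/2+o(1)$, and some list realizes the stated gap. ∎
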